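# A short convergence proof for the bundle–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Lukšan and Vlček for the bundle–Newton method. Suppose that the objective is locally Lipschitz, the line searches are finite, and the iterates, the subproblem matrices and their inverses are bounded. Then every accumulation point of the iterates is stationary. The proof uses one affine inequality preserved by the bundle updates, and one iteration examined along an extremal subsequence. The bound on the matrices themselves is absent from the original statement but is used in its proof, and an example shows that it cannot be omitted. Superlinear convergence, under the additional smoothness and algorithmic assumptions of the original paper, follows from a second preserved inequality.

*Keywords:* Nondifferentiable minimization; Bundle methods; Subgradient aggregation; Global convergence; Superlinear convergence

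## 1. Introduction

This paper concerns the bundle–Newton method of Lukšan and Vlček (1998) for a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$. The method seeks a *stationary* point, that is, a point $\bar x$ with $0\in\partial f(\bar x)$, where $\partial f$ is the Clarke subdifferential. At the iterate $x_k$ it solves a quadratic program with a positive definite matrix $\bar G_k$. The solution provides an aggregate subgradient $\tilde g_k$, a search direction and an optimality measure $w_k\ge0$.

The main result of Lukšan and Vlček, their Theorem 3.8, says that all accumulation points of $\{x_k\}$ are stationary when $\{x_k\}$ and $\{\bar G_k^{-1}\}$ are bounded. Their proof also treats $\{\bar G_k\}$ as bounded, when it deduces $\tilde g_k\to0$ from $w_k\to0$ in their Lemma 3.6. We state this bound as a hypothesis, since Section 5 shows that the theorem is false without it. Nothing else is added. In particular, short steps, aggregation, resets and every locality exponent $\omega\ge1$ are covered.

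Mifflin (1982) obtained one stationary accumulation point for an earlier bundle method, assuming uniformly bounded and uniformly positive definite matrices. Kiwiel (1985) developed aggregation with locality measures and obtained stationarity of all accumulation points. Lukšan and Vlček adapted his analysis to quadratic models. Fendl and Schichl (2015) extended the method to nonsmooth constraints, following the same proof closely. Vlček and Lukšan (2001) treated a different algorithm, which restarts the aggregation after each descent step. The recent analysis of bundle methods by Xu et al. (2026) assumes weak convexity.

We keep Kiwiel's division of the task into two parts and simplify both.

The first part shows that $\bar x$ is stationary if $(x_k,w_k)\to(\bar x,0)$ along a subsequence. The original proof expands the aggregate in terms of all past subgradients, applies Carathéodory's theorem, and extracts limits of the points, subgradients, matrices and weights. We instead separate $0$ from $\partial f(\bar x)$ and check that the resulting inequality, with a distance penalty added, survives each update.

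The second part produces such a subsequence. The original proof estimates the decrease of $w_k$ with explicit constants and sums it over a block of iterations long enough to make $w_k$ negative. We instead take a subsequence converging to $\bar x$ on which $w_k$ has the *least* possible limit. If this limit were positive, one more iteration would lower it.

These two changes replace six lemmas and a counting argument by two short lemmas. The other ingredients are known. Testing the subproblem on a segment between the old aggregate and the new subgradient goes back to Wolfe (1975) and is used by Kiwiel and by Lukšan and Vlček. The vanishing of neighbouring stepsizes is the idea of Lemma 3.7 of Lukšan and Vlček, which we apply backwards in time. Separating $0$ from all subgradients near a nonstationary point is standard; see, for example, Gebken (2022, proof of Lemma 4.2).

Section 2 recalls the algorithm, and Section 3 contains the proof of global convergence. Section 4 treats the superlinear rate, and Section 5 gives the example.

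We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. From nonsmooth analysis we need only the following facts (Clarke, 1983, Sections 2.1 and 2.2):

- The set $\partial f(x)$ is nonempty, convex and compact. It equals $\{\nabla f(x)\}$ if $f$ is $C^1$ near $x$.
- The mapping $\partial f$ is bounded on bounded sets.
- The mapping $\partial f$ is upper semicontinuous: an open set containing $\partial f(x)$ contains $\partial f(y)$ for all $y$ near $x$.

## 2. Description of the method

It is convenient to collect the data of a bundle element in one object. A *cut based at* $x$ is a quadruple $c=(\varphi,g,Q,s)$. Here $\varphi$, $g$ and $Q$ are the value, gradient and Hessian at $x$ of a quadratic function, and $s\ge0$ is a distance measure. The *shift* of $c$ by $h\in\mathbb R^N$ is the cut

$$T_hc=\bigl(\varphi+g^Th+\tfrac12h^TQh,\;\; g+Qh,\;\; Q,\;\; s+|h|\bigr),\tag{1}$$

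based at $x+h$. A convex combination of cuts based at $x$ is again based at $x$. The *locality measure* of a cut based at $x$ is

$$\alpha(c)=\max\bigl[\,|\varphi-f(x)|,\ \gamma s^\omega\,\bigr].$$

The parameters are $\gamma,C_S,C_G>0$, $\omega\ge1$, $m_L\in(0,\frac12)$, $m_R\in(m_L,1)$, $t_0\in(0,1)$ and integers $i_m,i_r\ge0$. Each trial point $y_k$ supplies a cut based at $y_k$,

$$b_k=(f(y_k),\,g_k,\,\varrho_kG_k,\,0),\qquad g_k\in\partial f(y_k),$$

where $G_k$ is a symmetric matrix standing in for the Hessian. The damping factors $\varrho_k\in[0,1]$ satisfy $\varrho_1=1$ and $\varrho_k\|G_k\|\le C_G$ for $k\ge2$.

Iteration $k$ works with cuts $c_j^k=(\varphi_j^k,g_j^k,Q_j^k,s_j^k)$ based at $x_k$. The index $j$ is one of $1,\dots,k$ or the symbol $p$, which marks the aggregate. We put $\alpha_j^k=\alpha(c_j^k)$.

**Algorithm 2.1** (Lukšan and Vlček, 1998, with zero stopping tolerance)

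*Step 0 (Initialization).* Given $x_1$, put $y_1=x_1$, $c_1^1=c_p^1=b_1$, $J_1=\{1\}$, $i_n=i_s=0$ and $k=1$.

*Step 1 (Direction finding).* Select the matrix $G_k$ if $i_s>i_r$, or if steps $k-2$ and $k-1$ were serious and $\lambda_{k-1}^{k-1}=1$. In all other cases select $Q_p^k$. If $i_n\le i_m$, let $\bar G_k$ be a symmetric positive definite modification of the selected matrix. If $i_n>i_m$, keep $\bar G_k=\bar G_{k-1}$. Put $H_k=\bar G_k^{-1/2}$.

If $i_s>i_r$, perform a *reset*: put $I_k=J_k$ and $i_s=0$. Otherwise put $I_k=J_k\cup\{p\}$. Let $\lambda^k$ minimize

$$\Phi_k(\lambda)=\frac12\Bigl|H_k\sum_{j\in I_k}\lambda_jg_j^k\Bigr|^2+\sum_{j\in I_k}\lambda_j\alpha_j^k\quad\text{subject to}\quad\lambda_j\ge0,\ \ \sum_{j\in I_k}\lambda_j=1.$$

Form $\tilde c_k=(\tilde\varphi_k,\tilde g_k,\tilde Q_k,\tilde s_k)=\sum_{j\in I_k}\lambda_j^kc_j^k$ and $\tilde\alpha_k=\alpha(\tilde c_k)$, and put

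$$u_k=H_k\tilde g_k,\qquad d_k=-H_ku_k,\qquad v_k=-|u_k|^2-\tilde\alpha_k,\qquad w_k=\tfrac12|u_k|^2+\tilde\alpha_k.\tag{2}$$

*Step 2 (Stopping test).* Terminate if $w_k=0$.

*Step 3 (Line search).* Find $0\le t_L^k\le t_R^k\le1$ such that, with

$$h_k=t_L^kd_k,\qquad x_{k+1}=x_k+h_k,\qquad y_{k+1}=x_k+t_R^kd_k,\qquad c_{k+1}^{k+1}=T_{x_{k+1}-y_{k+1}}b_{k+1},$$

we have

$$f(x_{k+1})\le f(x_k)+m_Lt_L^kv_k,\qquad|x_{k+1}-y_{k+1}|\le C_S,\tag{3}$$

and the step is of one of two kinds. A *serious* step has $t_L^k=t_R^k\ge t_0$. A *nonserious* (short or null) step has $t_L^k<t_0$ and

$$-\alpha_{k+1}^{k+1}+d_k^Tg_{k+1}^{k+1}\ge m_Rv_k.\tag{4}$$

The choice $t_L^k=t_R^k=1$ is made whenever it satisfies (3). After a serious step, put $i_n=0$ and add 1 to $i_s$. After a nonserious step, add 1 to $i_n$.

*Step 4 (Updating).* Put $c_j^{k+1}=T_{h_k}c_j^k$ for $j=1,\dots,k$, and $c_p^{k+1}=T_{h_k}\tilde c_k$. Choose $J_{k+1}\subset\{1,\dots,k+1\}$ containing $k+1$, and return to Step 1 with $k+1$ in place of $k$.

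The original algorithm also limits the size of $J_k$ and prescribes a damping rule and a line search procedure. Our arguments do not depend on these choices. As in the original theorem, each line search is assumed to be finite. (The original line search computes its damping factor before $i_n$ is updated, so its test can differ from (4) at the fourth step of a run of nonserious steps. This is harmless, because we use (4) only after arbitrarily long runs.)

Three consequences of the definitions will be used.

(a) Every cut arises from the cuts $b_j$ by shifts and convex combinations. In particular, its matrix satisfies $\|Q\|\le\Gamma:=\max[C_G,\|G_1\|]$.

(b) For a fixed base point $\alpha$ is convex, so $w_k\le\Phi_k(\lambda^k)\le\Phi_k(\lambda)$ for every feasible $\lambda$. Also, $0\le w_k\le-v_k$.

(c) A reset can only come directly after a serious step. Hence, if steps $k-i_m,\dots,k$ are all nonserious, then $p\in I_{k+1}$ and $H_{k+1}=H_k$.

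## 3. Global convergence

In this section $\{x_k\}$ is bounded. By (3), so is $\{y_k\}$, and therefore so are $\{g_k\}$, $\{c_k^k\}$ and $\{\alpha_k^k\}$.

**Lemma 3.1.** *Suppose that $\{x_k\}$ is bounded and $0\notin\partial f(\bar x)$. Then there are $e\in\mathbb R^N$ and $C>0$ such that*

$$e^T\tilde g_k+C\bigl(2\tilde s_k+|x_k-\bar x|\bigr)\ge1\quad\text{for all }k.\tag{5}$$

**Proof.** By separation, there is a vector $e$ with $e^Tg>1$ for all $g\in\partial f(\bar x)$. By upper semicontinuity, there is $r>0$ such that $e^Tg_j>1$ whenever $|y_j-\bar x|<r$. Choose $C\ge\Gamma|e|$ with $Cr\ge1+|e|\sup_j|g_j|$. For a cut based at $x$, consider the inequality

$$e^Tg+C\bigl(2s+|x-\bar x|\bigr)\ge1.$$

Every $b_j$ satisfies it, by the choice of $r$ and $C$. Convex combinations preserve it, since it is affine in $(g,s)$. A shift by $h$ preserves it, since $e^Tg$ falls by at most $\Gamma|e||h|$ while $2s+|x-\bar x|$ rises by at least $|h|$. By (a), it holds for $\tilde c_k$. □

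If the algorithm terminates at iteration $k$, then $\tilde g_k=0$ and $\tilde s_k=0$. Thus (5) fails for $\bar x=x_k$, and $x_k$ is stationary. We may therefore restrict attention to infinite sequences.

**Lemma 3.2.** *Suppose that $\{x_k\}$ and $\{H_k\}$ are bounded and that $\bar x$ is an accumulation point of $\{x_k\}$. Then $(\bar x,0)$ is an accumulation point of $\{(x_k,w_k)\}$.*

**Proof.** Taking $\lambda_k=1$ in (b) shows that $\{w_k\}$ is bounded, and hence so are $\{u_k\}$ and $\{\tilde s_k\}$. The accumulation points of $\{(x_k,w_k)\}$ form a compact set. Let $\mu\ge0$ be the least number such that $(\bar x,\mu)$ belongs to this set, and let $(x_k,w_k)\to(\bar x,\mu)$ along $k\in K$. Suppose that $\mu>0$.

(i) *The shifts become negligible.* The sequence $\{f(x_k)\}$ is nonincreasing and bounded, so $f(x_{k+1})-f(x_k)\to0$, and (3) gives $t_L^kv_k\to0$. By (2),

$$t_L^kw_k\to0,\qquad\tilde g_k^Th_k=-t_L^k|u_k|^2\to0,\qquad|h_k|^2\le\|H_k\|^2\,t_L^k|u_k|^2\to0.\tag{6}$$

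Hence $c_p^{k+1}-\tilde c_k\to0$ by (1) and (a). Since $\{\tilde s_k\}$ is bounded, it follows that

$$g_p^{k+1}-\tilde g_k\to0,\qquad\alpha_p^{k+1}-\tilde\alpha_k\to0.\tag{7}$$

(ii) *The neighbouring steps are nonserious.* Fix an integer $i$ of either sign. Since $h_k\to0$, we have $x_{k+i}\to\bar x$ along $K$. The minimality of $\mu$ then gives

$$\liminf_{k\in K}w_{k+i}\ge\mu,\tag{8}$$

so $t_L^{k+i}\to0$ along $K$ by (6). Thus, for any fixed $n$, steps $k-n,\dots,k$ are nonserious for all large $k\in K$. In particular, for all large $k\in K$ inequality (4) holds and, by (c), $p\in I_{k+1}$ and $H_{k+1}=H_k$.

(iii) *One iteration lowers the limit.* Put $q_k=H_kg_{k+1}^{k+1}$, $\beta_k=\alpha_{k+1}^{k+1}$ and $D=\sup_k\frac12|q_k-u_k|^2<\infty$. Then (4) reads $u_k^Tq_k+\beta_k\le-m_Rv_k$. Fix $\nu\in(0,1]$ and apply (b) at iteration $k+1$ with $\lambda_{k+1}=\nu$ and $\lambda_p=1-\nu$. Using (7), then (2), and then (4) with $v_k\le-w_k$, we obtain along $K$

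$$\begin{aligned}
w_{k+1}&\le\tfrac12|u_k+\nu(q_k-u_k)|^2+\tilde\alpha_k+\nu(\beta_k-\tilde\alpha_k)+o(1)\\
&=w_k+\nu\,(u_k^Tq_k+\beta_k+v_k)+\tfrac12\nu^2|q_k-u_k|^2+o(1)\\
&\le w_k-\nu(1-m_R)w_k+D\nu^2+o(1).
\end{aligned}$$

By (8) with $i=1$, this yields $\mu\le\mu-\nu(1-m_R)\mu+D\nu^2$, which is false for small $\nu$. Therefore $\mu=0$. □

**Theorem 3.3.** *Suppose that $\{x_k\}$, $\{H_k\}$ and $\{\bar G_k\}$ are bounded. Then $0\in\partial f(\bar x)$ for every accumulation point $\bar x$ of $\{x_k\}$.*

**Proof.** By Lemma 3.2, $x_k\to\bar x$ and $w_k\to0$ along a subsequence. Since $|\tilde g_k|^2\le2\|\bar G_k\|w_k$ and $\gamma\tilde s_k^{\,\omega}\le w_k$, also $\tilde g_k\to0$ and $\tilde s_k\to0$ along it. Thus (5) cannot hold for any $e$ and $C$, and Lemma 3.1 gives $0\in\partial f(\bar x)$. □

The bound on $\{\bar G_k\}$ enters only in this last proof. By (a), it is automatic if the Hessian substitutes are bounded on bounded sets and the modification in Step 1 maps bounded sets of matrices to bounded sets.

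## 4. Superlinear convergence

We now recover Theorem 4.4 of Lukšan and Vlček (1998). The assumptions below are theirs, again with the bound on $\{\bar G_k\}$ made explicit:

- The sequences $\{H_k\}$ and $\{\bar G_k\}$ are bounded, and $\omega=1$.
- There are infinitely many serious steps, and $y_k\to\bar x$.
- The function $f$ is $C^2$ near $\bar x$, and $\nabla^2f(\bar x)$ is positive definite.
- For all large $k$, $G_k=\nabla^2f(y_k)$ and the modification in Step 1 leaves $G_k$ unchanged.

The outline is also theirs. The difference is that a preserved inequality makes it unnecessary to show that resets remove old information from the aggregate.

**Lemma 4.1.** *Under these assumptions $x_k\to\bar x$ and $\nabla f(\bar x)=0$. Moreover, $\lambda_k^k=1$ whenever $k$ is large and step $k-1$ is serious.*

**Proof.** The point $x_{k+1}$ lies on the segment from $x_k$ to $y_{k+1}$, and $x_k=y_k$ infinitely often. Hence $x_k\to\bar x$, and Theorem 3.3 gives $\nabla f(\bar x)=0$.

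If step $k-1$ is serious, then $x_k=y_k$ and $c_k^k=b_k$. In that case $h_{k-1}\ne0$ by (3), so $s_j^k>0$ for every $j\ne k$, including $j=p$.

Let $B$ be a closed ball about $\bar x$ inside the region where $f$ is $C^2$. Choose $k_0$ such that step $k_0-1$ is serious and $x_k,y_k\in B$ for $k\ge k_0$. By the preceding paragraph, there is $L\ge\Gamma+\max_B\|\nabla^2f\|$ such that the finitely many cuts $c_j^{k_0}$ satisfy

$$|g-\nabla f(x)|\le Ls,\tag{9}$$

where $x$ denotes the base point. The cuts $b_j$ with $j\ge k_0$ satisfy (9) as well. Convex combinations and shifts between points of $B$ preserve it. Hence (9) holds for all $c_j^k$ with $k\ge k_0$.

Now let step $k-1$ be serious, with $k\ge k_0$ so large that $L|H_k^2g_k|\le\gamma/2$. Convexity of $g\mapsto\frac12|H_kg|^2$, inequality (9) and $\alpha_j^k\ge\gamma s_j^k$ give, for every feasible $\lambda$,

$$\Phi_k(\lambda)\ge\tfrac12|H_kg_k|^2+\sum_{j\in I_k}\lambda_j\bigl[(g_j^k-g_k)^TH_k^2g_k+\alpha_j^k\bigr]\ge\tfrac12|H_kg_k|^2+\frac\gamma2\sum_{j\in I_k}\lambda_js_j^k.$$

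The value $\frac12|H_kg_k|^2$ is attained at $\lambda_k=1$, and $s_j^k>0$ for $j\neq k$. Therefore $\lambda_k^k=1$. □

**Theorem 4.2.** *Under the assumptions of this section, $y_{k+1}=x_{k+1}=x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k)$ for all large $k$, and $x_k\to\bar x$ superlinearly.*

**Proof.** Call $k$ a *Newton index* if step $k-1$ is serious and $\bar G_k=G_k$. Resets occur infinitely often, and every sufficiently late reset occurs at a Newton index.

At a large Newton index, Lemma 4.1 gives $\tilde c_k=b_k$. Hence $d_k=-G_k^{-1}g_k$ and $v_k=g_k^Td_k=-d_k^TG_kd_k$. Along these indices $d_k\to0$ and $G_k\to\nabla^2f(\bar x)$. Since this limit is positive definite and $m_L<\frac12$, Taylor's formula yields

$$f(x_k+d_k)-f(x_k)=\tfrac12v_k+o(|d_k|^2)\le m_Lv_k.$$

The unit step is therefore accepted. Steps $k-1$ and $k$ are now serious and $\lambda_k^k=1$, so $k+1$ is a Newton index. By induction, all late iterations are full Newton steps. Finally, with $z_k=x_k-\bar x$,

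$$z_{k+1}=G_k^{-1}\int_0^1\bigl[\nabla^2f(x_k)-\nabla^2f(\bar x+\tau z_k)\bigr]z_k\,d\tau=o(|z_k|).\qquad\square$$

## 5. An example

Damping bounds the matrices stored in the cuts. It does not bound $\bar G_k$, because Step 1 may select the undamped matrix $G_k$. We show that Theorem 3.3 fails without the bound on $\{\bar G_k\}$, even for a twice differentiable function with exact Hessians.

Let $N=1$ and

$$f(x)=x-\frac1{2\pi}\int_0^x\tau^2\sin\frac{2\pi}{\tau^2}\,d\tau.$$

This function is twice differentiable on $\mathbb R$, with $f'(0)=1$ and $f'>\frac12$ on $[0,1]$. For $k\ge1$,

$$f'(2^{1-k})=1,\qquad f''(2^{1-k})=2^k.$$

Run the algorithm with $x_1=1$, $i_r=0$, $J_k=\{k\}$ and $G_k=f''(y_k)$, leaving positive matrices unmodified. The original algorithm permits all these choices.

Suppose that $x_k=y_k=2^{1-k}$ and that all earlier steps were serious. If $k=1$, both cuts equal $b_1$. If $k\ge2$, iteration $k$ is a reset. In either case $\tilde c_k=b_k$ and $\bar G_k=2^k$, so $d_k=v_k=-2^{-k}$ and $w_k>0$. Since $f'>\frac12$ on $[0,1]$,

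$$f(x_k+d_k)-f(x_k)\le\tfrac12v_k\le m_Lv_k.$$

The unit step is accepted, and $x_{k+1}=y_{k+1}=2^{-k}$.

By induction, every line search ends at its first trial, and both $x_k=2^{1-k}$ and $H_k=2^{-k/2}$ are bounded. Nevertheless, the iterates converge to $0$, which is not stationary.
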